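# The Optimal Trade-off between Iterations and Communication in Distributed Stochastic AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to optimize the square surrogate of AUC on $K$ machines, when the score is a smooth non-convex model and the objective satisfies a Polyak-Łojasiewicz (PL) condition with constant $\mu$. Guo et al. (2020) reached accuracy $\epsilon$ with $\widetilde O(1/(K\mu^2\epsilon))$ iterations and $\widetilde O(\mu^{-3/2}\epsilon^{-1/2})$ communication rounds for moderate $K$. Later work reduced the rounds to $\widetilde O(1/\mu)$. We determine the whole trade-off between the two resources up to logarithmic factors. For $\epsilon\le\min\{\mu,1/K\}$, the optimal iteration complexity is $\widetilde\Theta(1/(K\mu\epsilon))$, and attaining it takes $\widetilde\Theta(1+(\delta+K\epsilon)/\mu)$ rounds, where $\delta=O(1)$ measures data heterogeneity. With identically distributed data and $\epsilon\le\mu/K^2$, two rounds suffice. The lower bounds hold for randomized first-order algorithms with arbitrary query points and messages. The PL condition is needed only on the initial sublevel set.

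## 1. Introduction

Large neural networks are usually trained on many machines, and synchronizing the machines can cost more than computing gradients. When the classes are imbalanced, a common training target is the area under the ROC curve (AUC). Its surrogate losses couple positive and negative examples held by different machines, so methods for ordinary expected losses do not apply directly.

Guo et al. (2020) addressed this with CoDA, which takes local primal-dual steps on a min-max reformulation and averages them periodically. Yuan et al. (2021) added control variates. Their method, CODASCA, uses $\widetilde O(1/\mu)$ rounds, the best published bound for this problem that we know of. That bound stays at $1/\mu$ even when all machines sample from one distribution, and both methods use a number of iterations proportional to $1/\mu^2$. These factors matter because $\mu$ is typically small.

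In this paper, we find the optimal number of iterations for a given budget of $R$ rounds. Up to logarithmic factors it is

$$
T_*=\frac1{K\mu\epsilon}+\frac1{K\mu^{3/2}\epsilon^{1/2}}+\frac1\mu+\min\Big\{\frac1{\mu^2R},\ \frac1{\mu^{3/2}\epsilon^{1/2}}\Big\},\tag{1}
$$

provided that $R$ is at least of order $(1+\delta/\mu)\log(1/\epsilon)$. **The key point is that the cost of limited communication, $1/(\mu^2R)$, does not grow as $\epsilon$ decreases.**

**Table 1.** Complexities for $\epsilon\le\min\{\mu,1/K\}$, without logarithmic factors. The last entry is the number of rounds needed to attain the optimal iteration complexity.

| Algorithm | Data | Iterations | Rounds |
|---|---|---|---|
| CoDA | arbitrary | $\frac1{\mu\epsilon}+\frac1{K\mu^2\epsilon}$ | $\frac K\mu+\frac1{\mu^{3/2}\epsilon^{1/2}}$ |
| CODASCA | arbitrary or identical | $\frac1{\mu\epsilon}+\frac1{K\mu^2\epsilon}$ | $\frac1\mu$ |
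| Theorem 1 | heterogeneity $\delta$ | $\frac1{K\mu\epsilon}$ | $1+\frac{\delta+K\epsilon}\mu$ |
| Corollary 1(i) | identical, $K^2\epsilon\le\mu$ | $\frac1{K\mu\epsilon}$ | exactly 2 |
| Corollary 1(ii) | shuffled, $n$ per machine | $\frac1{K\mu\epsilon}$ | $1+\frac{K\epsilon}\mu+\frac1{n\mu^2}$ |
| Lower bound (Theorem 2) | heterogeneity $\delta$ | $\frac1{K\mu\epsilon}$ | $1+\frac{\delta+K\epsilon}\mu$ |

We make three contributions.

- We give an algorithm, TreeDA, that attains (1) up to logarithmic factors. It improves both bounds in Theorem 1 of Guo et al. (2020) under weaker assumptions.
- We prove that every term of (1) is necessary, and that $\Omega(\delta/\mu)$ rounds are necessary regardless of local work. These bounds lose no logarithmic factors, and the hard instances are AUC problems.
- We show that a global PL condition together with bounded scores forces the AUC surrogate to be constant. We therefore assume the condition only on a sublevel set, and prove that the iterates stay there.

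## 2. Related Work

**Stochastic AUC Maximization.** Ying et al. (2016) introduced the min-max form of the square surrogate, and Liu et al. (2020) analyzed it for deep models under the PL condition. CoDA and CODASCA are distributed methods for this form; the analysis of CODASCA also covers more general min-max problems. Vangapally et al. (2026) obtain CoDA-type rates under cyclic participation. On one machine, variance reduction is known to give a leading term $1/(\mu\epsilon)$ for expected losses (Li et al., 2021) and for compositional objectives (Jiang et al., 2022).

**Communication Efficient Algorithms.** The closest algorithms are those of Murata and Suzuki (2021) and Patel et al. (2022), in which one machine takes variance-reduced steps from a jointly estimated gradient. We adopt this design. Their results concern stationary points of an expected loss, and the upper and lower bounds of Patel et al. differ in their dependence on the number of local steps. Our upper bound must also handle a non-decomposable objective and keep the iterates in a sublevel set. For this we use the normalized steps of Fang et al. (2018) and a tree of gradient differences as in Arora et al. (2023). Our two-round scheme is related to the surrogate likelihood of Jordan et al. (2019). Using a random shard as a source of independent samples follows Lee et al. (2015).

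**Lower Bounds under the PL Condition.** Yue et al. (2023) treat exact gradients, and Bai et al. (2024) treat finite sums and networks. Masiha et al. (2026) work with sublevel PL conditions. They also prove an $\Omega(1/(\mu^2\epsilon))$ bound when only the variance is bounded, which does not apply here because each sample function is smooth. Peng et al. (2026) settle the single-machine finite-sum problem with smooth components.

Our construction takes three ideas from Peng et al.: weakly biased signs, smooth gates, and verifying the PL inequality at the first gate that is not fully open. We confine the noise to the front of the chain as Arjevani et al. (2023) do, and split links between machines as Arjevani and Shamir (2015) do. The resulting trade-off between rounds and iterations, and its realization by AUC instances with bounded scores, are new to our knowledge.

## 3. Preliminaries and Notations

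Machine $k$ draws examples $z=(x,y)$, with $y\in\{\pm1\}$, from $P_k$. Let $P=\frac1K\sum_kP_k$. The *online setting* is the case $P_k=P$ for all $k$. The ratio $p=P(y=1)\in(0,1)$ is known, and $q=p(1-p)$. Write $\mathbb E_\pm$ for expectation under $P$ given $y=\pm1$. For a score $h(w;x)$ with $w\in\mathbb R^d$, let $m_\pm(w)=\mathbb E_\pm h(w;x)$.

With $v=(w,a,b)$, the problem of Guo et al. (2020) is to minimize $\phi(v)=\max_\alpha f(v,\alpha)$, where

$$
f(v,\alpha)=q\big[\mathbb E_+(h-a)^2+\mathbb E_-(h-b)^2+2(1+\alpha)(m_--m_+)-\alpha^2\big].
$$

The maximizer is $\alpha=m_--m_+$. Substituting it gives

$$
\phi(v)=\Phi(w)+q\big[(a-m_+)^2+(b-m_-)^2\big],\tag{2}
$$

$$
\Phi(w)=q\big[\mathbb E_+h^2+\mathbb E_-h^2+2(m_--m_+)-2m_+m_-\big].\tag{3}
$$

Thus $1+\Phi/q$ is the pairwise surrogate $\mathbb E[(1-h(w;x)+h(w;x'))^2\mid y=1,y'=-1]$. The functions $\phi$ and $\Phi$ have the same infimum, denoted $\phi_*$.

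**Assumption 1.**

(i) For every $x$, the function $h(\cdot;x)$ takes values in $[0,1]$, is $G_h$-Lipschitz, and is $L_h$-smooth, where $G_h,L_h>0$.

(ii) $\frac12\|\nabla\Phi(w)\|^2\ge\mu(\Phi(w)-\phi_*)$ whenever $\Phi(w)\le\Phi(0)$.

Guo et al. assume (i) and the $\mu$-PL inequality for $\phi$ on all of $\mathbb R^{d+2}$. Read literally, this is too strong.

**Proposition 1.** *Under Assumption 1(i), if $\phi$ is $\mu$-PL everywhere, then $\Phi$ is $\mu$-PL everywhere and $\Phi$ is constant.*

**Remark:** Assumption 1 is therefore weaker than theirs, and Section 4.1 gives non-constant instances of it. Part (i) implies $\Phi\in[-q,3q]$. Hence $\Phi-\phi_*\le1$, and $\phi-\phi_*\le3/2$ when $a,b\in[0,1]$.

**Notations.** Let $c_+=\mathbb I_{[y=1]}/p$ and $c_-=\mathbb I_{[y=-1]}/(1-p)$. Define the moment vector

$$
U(w;z)=\big(c_+h,\ c_-h,\ c_+\nabla h,\ c_-\nabla h,\ (c_++c_-)h\nabla h\big)\in\mathbb R^{2+3d},
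$$

with means $U_k(w)=\mathbb E_{P_k}U(w;z)$ and $U(w)=\mathbb E_PU(w;z)$. Put

$$
\sigma=\frac{1+2G_h}{\min(p,1-p)},\quad \ell=\frac{G_h+G_h^2+2L_h}{\min(p,1-p)},\quad M=2+G_h,\quad L=M\ell .
$$

An instance has *heterogeneity at most $\delta$* if every $U_k-U$ is $\delta$-Lipschitz. This is no extra restriction, since $\delta=2\ell$ is always valid by Lemma 1 below. In the online setting $\delta=0$. Constants in $O$ and $\Omega$ depend only on $p,G_h,L_h$, and a tilde hides logarithmic factors.

**Computation model.** In an *oracle call*, a machine names a point $w$ and one of its examples, either newly drawn or used before. It receives $y$, $h(w;x)$ and $\nabla h(w;x)$. In one *iteration*, each machine makes at most one call, so a local minibatch of size $n$ costs $n$ iterations. In a *round*, placed between iterations, the machines exchange arbitrary messages.

A *$(T,R)$-algorithm* is any randomized procedure with $T$ iterations and at most $R$ rounds, on a schedule fixed in advance. It knows the problem parameters and accesses the instance only through the oracle. CoDA and CODASCA are of this form. We take $R\ge1$ throughout.

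## 4. Main Result and Theoretical Analysis

TreeDA keeps a running estimate of $U(w)$, which determines $\nabla\Phi(w)$ and the optimal $a,b,\alpha$. For $u=(a,b,g_+,g_-,g_0)$, define

$$
\mathcal G(u)=2q\big(g_0-(1+[b])g_++(1-[a])g_-\big),
$$

where $[\cdot]$ is the projection onto $[0,1]$. For $t\ge1$, let $\lambda(t)$ be the largest power of two dividing $t$, and let $\lambda(0)=\infty$.

The estimate at step $t$ is obtained by correcting the estimate at step $t-\lambda(t)$. Corrections over long intervals need large batches, and all machines share them. Machine 1 computes the short ones alone.

**Algorithm 1: TreeDA**

1. Set $w^{(0)}=0$.
2. For $s=1,\dots,S$, let $v^{(s)}=(w^{(s)},a^{(s)},b^{(s)})=\mathrm{Stage}(w^{(s-1)},4^{-s},N,I,\zeta)$.
3. Return $v^{(S)}$.

**Algorithm 2: $\mathrm{Stage}(w_0,\Delta,N,I,\zeta)$**, where $1\le I\le N$ are powers of two

1. Set $\eta=\frac{\sqrt{\mu\Delta}}{4L}$, $Q=\frac{2\sigma}{\ell\eta}$, $\Lambda=32\log_2(2N)\ln\frac{2N}\zeta$, and $n_t=\Lambda\min\{\lambda(t),Q\}^2$.
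2. For $t=0,\dots,N-1$:
   - If $I$ divides $t$, every machine draws $\lceil n_t/K\rceil$ new examples (a *shared* batch). Otherwise machine 1 draws $\lceil n_t\rceil$ new examples (a *private* batch).
   - Averaging over the batch, set $u_0=\operatorname{avg}U(w_0;z)$ if $t=0$, and otherwise
   $$u_t=u_{t-\lambda(t)}+\operatorname{avg}\big[U(w_t;z)-U(w_{t-\lambda(t)};z)\big].$$
   - Machine 1 sets $g_t=\mathcal G(u_t)$. If $\|g_t\|>4L\eta$, then $w_{t+1}=w_t-\eta g_t/\|g_t\|$. Otherwise $w_{t+1}=w_t$.
3. Return $w_{N-1}$ together with the first two coordinates of $u_{N-1}$, each projected onto $[0,1]$.

A shared batch costs two rounds, one to send the points and one to collect the average. Each message has $O(d)$ entries.

**Theorem 1.** *Suppose Assumption 1 holds, the heterogeneity is at most $\delta$, and $\mu,\epsilon\in(0,1/2]$. Set $S=\lceil\log_4(2/\epsilon)\rceil$ and $\zeta=\epsilon/(6S)$. Let $N\ge1$ be the smallest power of two with $N\ge24L/\mu$. Take any*

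$$
R\ \ge\ 2S\max\{1,\,4N\delta/\ell\}=O\big((1+\delta/\mu)\log(1/\epsilon)\big),
$$

*and let $I\ge1$ be the smallest power of two with $2SN/I\le R$. Then TreeDA uses at most $R$ rounds and $O\big(T_*\log^4\frac1{\mu\epsilon}\big)$ iterations, and $\mathbb E[\phi(v^{(S)})-\phi_*]\le\epsilon$.*

**Theorem 2.** *There is $c>0$, depending only on $p,G_h,L_h$, such that the following holds for all $\mu,\epsilon\in(0,c]$ and $K,R\ge1$. Say that a $(T,R)$-algorithm solves an instance if its output satisfies $\mathbb E[\phi(v)-\phi_*]\le\epsilon$.*

*(i) If it solves every online instance satisfying Assumption 1, in every dimension, then $T\ge cT_*$.*

*(ii) If $K\ge2$ and it solves every instance satisfying Assumption 1 with heterogeneity at most $\delta$, in every dimension, then $R\ge c\min\{\delta,1\}/\mu$, whatever the value of $T$.*

**Corollary 1.** *Suppose Assumption 1 holds and $\mu,\epsilon\in(0,1/2]$. Expected error at most $\epsilon$ is attainable as follows.*

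*(i) In the online setting, with two rounds and $\widetilde O\big(\frac1{K\mu\epsilon}+\frac K{\mu^2}\big)$ iterations.*

*(ii) If $P$ is uniform on a fixed set of $Kn$ examples, split uniformly at random into $K$ equal shards, with $\widetilde O(T_*)$ iterations for every $R$ above a threshold $\widetilde O(1+1/(n\mu^2))$. Here the expectation includes the split, and no bound on $\delta$ is used.*

We comment on these results.

- For $\epsilon\le\min\{\mu,1/K\}$, we have $T_*=\Theta\big(\frac1{K\mu\epsilon}+\frac1{\mu^2R}\big)$. So $\widetilde\Theta(1+(\delta+K\epsilon)/\mu)$ rounds are necessary and sufficient for $\widetilde O(1/(K\mu\epsilon))$ iterations. Linear speedup extends to $K=1/\epsilon$, compared with $K=1/\mu$ for CoDA and CODASCA.
- For arbitrary data, Theorem 1 gives $O(\mu^{-1}\log(1/\epsilon))$ rounds and $\widetilde O\big(\frac1\mu+\frac1{K\mu\epsilon}+\frac1{K\mu^{3/2}\epsilon^{1/2}}\big)$ iterations. Up to logarithms this is never worse than the earlier bounds. By Theorem 2(ii), the factor $1/\mu$ in the rounds cannot be removed for arbitrary data.
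- For online data with $K^2\epsilon\le\mu$, Corollary 1(i) replaces the $\widetilde O(1/\mu)$ rounds of CODASCA by two and saves a factor $1/\mu$ in iterations, up to logarithms. Corollary 1(ii) covers the shuffled data used in the experiments of Guo et al.

### 4.1 Analysis

We state the main lemmas here and give all proofs in the appendix. The upper bound rests on the first two.

**Lemma 1.** *Under Assumption 1(i), $U(\cdot;z)$ is $\ell$-Lipschitz and has norm at most $\sigma$. For all $u$ and $w$,*

$$\|\mathcal G(u)-\nabla\Phi(w)\|\le M\|u-U(w)\|.$$

*In particular, $\Phi$ is $L$-smooth.*

**Lemma 2** (One call of Algorithm 2). *Suppose Assumption 1 holds with $\mu\le1$, and that for some $A\ge1$,*

$$\Phi(w_0)\le\Phi(0),\quad \Phi(w_0)-\phi_*\le A\Delta,\quad N\ge12\sqrt A\,L/\mu,\quad \delta(I-1)\le\ell/2.$$

*With probability at least $1-\zeta$, the output $v=(w,a,b)$ satisfies $\Phi(w)\le\Phi(w_0)$ and $\phi(v)-\phi_*\le\Delta$. The call uses $2N/I$ rounds, and its number of iterations is at most*

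$$
2N+2\Lambda(Q^2+2NQ)/K+\Lambda N\min\{I,4Q\}.\tag{4}
$$

For the lower bound, we first turn a bounded stochastic objective into an AUC problem.

**Lemma 3.** *Let $H(\cdot;\xi)$ be twice continuously differentiable, with $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|$ at most $c_1=\min\{1/16,G_h/2,L_h/3\}$. Give each machine $k$ a law for $\xi$, let $H_k$ be the mean of $H$ under it, and let $\bar H=\frac1K\sum_kH_k$.*

*On every machine, let an example be positive with probability $p$. A negative example has score $0$. A positive example is a pair $(\xi,\varsigma)$, where $\varsigma$ is an independent uniform sign, and has score*

$$h=\tfrac12+\varsigma\sqrt{\tfrac18+H(w;\xi)}.$$

*Then Assumption 1(i) holds, $\Phi=q(\bar H-5/8)$, and $U_k=(\frac12,0,0,0,\frac12\nabla H_k)$.*

Next we define the hard objective. Fix smooth nondecreasing functions $\Gamma$ and $\chi$ such that:

- $\Gamma=0$ on $(-\infty,0.1]$ and $\Gamma=1$ on $[0.2,\infty)$;
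- $\chi(t)=t$ for $t\le3$, and $\chi$ is constant on $[5,\infty)$.

Given an integer $J\ge1$, put $D=2J$ and $d_0=\lceil20\ln(2D(KT+1))\rceil$. In the lower bounds, $w=(w_1,\dots,w_D)$ has components $w_j\in\mathbb R^{d_0}$. For hidden vectors $\theta_1,\dots,\theta_D\in\{\pm1\}^{d_0}$, define

$$
\psi(u;\theta)=\frac1{d_0}\sum_{i=1}^{d_0}\theta^{(i)}\sin\big(\sqrt{d_0}\,u^{(i)}\big),\qquad V_j=\psi(w_j;\theta_j)-\|w_j\|^2,
$$

where superscripts denote coordinates. The *gates* are $\gamma_0=1$ and $\gamma_j=\Gamma(V_j)$. The *links* are $B_j=\gamma_{j-1}(1+\psi(w_j;\theta_j))$. The chain is

$$
Z(w)=D\chi(\|w\|^2/D)-\sum_{j=1}^DB_j(w).
$$

For $\beta\in(0,1]$, let $\xi=(\xi_1,\dots,\xi_D)$ have independent $\pm1$ entries with $\mathbb E\xi_j=\beta\theta_j$. Put

$$
\omega_j=1-\Gamma\Big(\sum_{i=j}^D\gamma_i\Big),\qquad X(w;\xi)=\sum_{j=1}^D\omega_j\gamma_{j-1}\psi(w_j;\xi_j-\beta\theta_j),\qquad Y=\beta Z-X.
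$$

Since $\psi$ is linear in its second argument, $\mathbb E_\xi Y=\beta Z$. For heterogeneous data with $K\ge2$ we instead use

$$
Y_k=\beta\Big[D\chi(\|w\|^2/D)-\kappa_k\sum_{j\equiv k}B_j\Big],\qquad \kappa_k=\frac K{|\{k'\le K:k'\equiv k\}|}\le3,
$$

where congruences are modulo 2. The average of the $Y_k$ is again $\beta Z$.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that:*

*(i) $|Z|\le C_0D$, $\|\nabla Z\|\le C_0\sqrt D$ and $\|\nabla^2Z\|\le C_0$. The same bounds hold for $Y_k/\beta$.*

*(ii) $|X|$, $\|\nabla X\|$ and $\|\nabla^2X\|$ are at most $C_0$.*

*(iii) $Z(0)=-1$, and $\frac12\|\nabla Z\|^2\ge\frac1{50D}(Z-\min Z)$ wherever $Z\le0$.*

*(iv) If $\gamma_i(w)=0$ for all $i\ge J$, then $Z(w)-\min Z\ge J$.*

Say that a call *influences* a later call if the same machine makes both, or if a round lies between them. Let $n_\beta=\lfloor1/(10\beta^2)\rfloor$.

**Lemma 5.** *Let $\theta_1,\dots,\theta_D$ be independent and uniform. Consider a $(T,R)$-algorithm in either of the following cases.*

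*(i) Calls return the value and gradient of $Y(\cdot;\xi)$ for the named example $\xi$. The iterations can be cut into at most $J-1$ consecutive blocks so that every call is influenced by at most $n_\beta$ calls of its own block.*

*(ii) Calls on machine $k$ return the value and gradient of $Y_k$, and $R+2\le J$.*

*Then, with probability at least $1/2$, the output has $\gamma_i=0$ for all $i\ge J$.*

**Remark:** The PL constant of $\beta Z$ is of order $\beta/J$, so we take $\beta\asymp\mu J$. A machine working alone then needs about $1/(\mu J)^2$ calls to pass one link, and each round saves at most one link. With $J\asymp R$, the remaining links cost about $J/(\mu J)^2\asymp1/(\mu^2R)$ iterations.

## 5. Conclusion

We have characterized, up to logarithmic factors, the iterations and rounds needed for distributed AUC maximization under a sublevel PL condition. At high accuracy, order $1/\mu$ rounds are needed for arbitrary heterogeneous data, while two rounds suffice for identically distributed data.

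The results are theoretical, and we report no experiments. The lower bounds concern black-box scores in dimension $O(\mu^{-1}\log(KT/\mu))$, so they do not rule out faster methods for a particular architecture. The exact logarithmic factors remain open, including the trade-off when fewer than $\log(1/\epsilon)$ rounds are allowed.

## Appendix

### A. Proof of Theorem 1

Since $R\ge2S$, we have $I\le N$. By minimality, either $I=1$ or $I<4SN/R$. In both cases $\delta(I-1)\le\ell/2$.

The initial gap of $\Phi$ is at most $1$, and $\Phi\le\phi$. So Lemma 2 with $A=4$ applies to each stage, conditionally on the success of the earlier ones. With probability at least $1-\epsilon/6$, all stages succeed and the final error is at most $4^{-S}\le\epsilon/2$. The error never exceeds $3/2$, so its expectation is at most $3\epsilon/4$.

The number of rounds is $2SN/I\le R$. The value of $Q$ doubles at each stage and ends at $O((\mu\epsilon)^{-1/2})$. Also $N=O(1/\mu)$ and $I\le1+4SN/R$. Summing (4) over the stages gives

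$$
T=O\Big(\frac\Lambda{K\mu\epsilon}+\frac\Lambda{K\mu^{3/2}\epsilon^{1/2}}+\frac{\Lambda S}\mu\Big[1+\min\Big\{\frac S{\mu R},\frac1{\sqrt{\mu\epsilon}}\Big\}\Big]\Big)=O(\Lambda S^2T_*).
$$

Finally, $\Lambda S^2=O(\log^4\frac1{\mu\epsilon})$. ∎

### B. Proof of Theorem 2

By (2), it suffices to bound the gap of $\Phi$ from below. Put $c_0=c_1/(2C_0)$ and $C_1=100/(qc_0)$. For an integer $1\le J\le1/(C_1\mu)$, take $\beta=C_1\mu J\le1$.

The chain instances below have $\bar H(w)=c_0\beta\tau^2Z(w/\tau)$ for some $\tau>0$. By Lemmas 3 and 4(iii), they satisfy Assumption 1(ii) with constant $qc_0\beta/(50D)=\mu$. Their AUC oracle can be simulated from the oracle of Lemma 5, because the labels and the signs $\varsigma$ are independent of $\theta$ and $\xi$. So whenever Lemma 5 applies, Lemma 4(iv) gives a fixed $\theta$ for which the expected error is at least

$$
\tfrac12\,qc_0\beta\tau^2J.\tag{5}
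$$

**Part (i).** Let $\tau=\min\{1,(\beta D)^{-1/2}\}$, and use $H(w;\xi)=c_0\tau^2Y(w/\tau;\xi)$ on all machines. By Lemma 4(i)–(ii),

$$
|H|\le c_0C_0\tau^2(\beta D+1),\quad \|\nabla H\|\le c_0C_0\tau(\beta\sqrt D+1),\quad \|\nabla^2H\|\le c_0C_0(\beta+1).
$$

Each bound is at most $c_1$, so Lemma 3 applies. The quantity (5) equals $\min\{50\mu J^2,qc_0/4\}$.

Set $J_0=\max\{2,\lceil\sqrt{\epsilon/\mu}\rceil\}$ and $J_1=\lfloor1/(C_1\mu)\rfloor$. For small $c$, we have $J_0\le J_1$, and (5) exceeds $\epsilon$ for every integer $J\in[J_0,J_1]$. Hence, for a successful algorithm, every partition with the influence property of Lemma 5(i) has at least $J$ blocks. We use two partitions.

First, cut at every round, and after every $n_\beta+1$ iterations between rounds. Within a block, a call is influenced only by the at most $n_\beta$ earlier calls of its own machine. Since $n_\beta+1>1/(10\beta^2)$,

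$$
J\le R+1+10C_1^2\mu^2J^2T.\tag{6}
$$

Second, cut after every $1+\lfloor n_\beta/K\rfloor$ iterations. The earlier iterations of a block contain at most $n_\beta$ calls in total. Since $1+\lfloor n_\beta/K\rfloor\ge\max\{1,(n_\beta+1)/K\}$,

$$
J\le1+\min\{T,\ 10C_1^2\mu^2J^2KT\}.\tag{7}
$$

We now bound each term of (1).

*The third term.* Taking $J=J_1$ in (7) gives $T=\Omega(1/\mu)$.

*The fourth term.* If $2R+2>J_1$, then $1/(\mu^2R)=O(1/\mu)$ and the previous bound suffices. Otherwise take $J=\max\{J_0,2R+2\}=O(R+\sqrt{\epsilon/\mu})$ in (6). This gives

$$T\ge\frac1{20C_1^2\mu^2J}=\Omega\Big(\min\Big\{\frac1{\mu^2R},\frac1{\mu^{3/2}\epsilon^{1/2}}\Big\}\Big).$$

*The first two terms when $\epsilon>\mu/64$.* Here $J_0=O(\sqrt{\epsilon/\mu})$. Taking $J=J_0$ in (7) gives $KT=\Omega(\mu^{-3/2}\epsilon^{-1/2})$. In this range that is also $\Omega(1/(\mu\epsilon))$.

*The first two terms when $\epsilon\le\mu/64$.* Now the first term dominates the second, and we use a two-point argument with $d=1$. Choose a constant $c_2>0$ such that

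$$H(w;\xi)=c_2\big[\rho\chi(w^2)-\xi\sin w\big]$$

satisfies the bounds of Lemma 3 for all $\rho\in(0,1]$ and $\xi=\pm1$. Set $\rho=\mu/(qc_2)$, which is at most $1/2$ for small $c$, and set $\beta=8\rho\sqrt{\epsilon/\mu}\le\rho$. For $\theta=\pm1$, let $\mathbb E\xi=\theta\beta$, and call the resulting mean $\bar H_\theta$.

The set $\{\bar H_\theta\le0\}$ lies in $[-1,1]$. On that interval $\Phi''\ge qc_2(2\rho-\beta)\ge\mu$, so Assumption 1(ii) holds. Evaluating at $w=\theta\beta/(4\rho)$ and using $\sin|w|\ge|w|/2$ gives

$$q\min\bar H_\theta\le-qc_2\beta^2/(16\rho)=-4\epsilon.$$

Since $\bar H_1+\bar H_{-1}\ge0$, the gaps of the two instances sum to at least $8\epsilon$ at every $w$. If both are solved, the laws of the two outputs must therefore have total variation distance at least $3/4$.

The output depends on $\theta$ only through $KT$ independent signs. Each has Kullback-Leibler divergence $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. Pinsker's inequality gives $9/16\le2KT\beta^2$. As $\beta^2=O(\mu\epsilon)$, we obtain $KT=\Omega(1/(\mu\epsilon))$.

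This proves (i).

**Part (ii).** Suppose $R+2\le\min\{\delta,1\}/(C_1\mu)$. Take $J=R+2$, so that $\beta\le\min\{\delta,1\}$, and take $\tau=(\beta D)^{-1/2}$. Give machine $k$ the deterministic function $H_k(w)=c_0\tau^2Y_k(w/\tau)$.

By Lemma 4(i), its value, gradient and Hessian are bounded by $c_0C_0$, $c_0C_0\sqrt\beta$ and $c_0C_0\beta$. So Lemma 3 applies, and the heterogeneity is at most $c_0C_0\beta\le\delta$. Lemma 5(ii) applies too, and (5) equals $qc_0/4>\epsilon$.

A successful algorithm therefore has $3R\ge R+2>\min\{\delta,1\}/(C_1\mu)$. ∎

### C. Proof of Corollary 1

**(i)** Let $S'\le S$ be the least nonnegative integer with $4^{-S'}\le K\epsilon/2$. Machine 1 runs the first $S'$ stages as a one-machine system with $I=1$, which needs no communication. By (4) and $2NQ\le N^2+Q^2$, this costs $\widetilde O(1/(K\mu\epsilon)+1/\mu^2)$ iterations.

All machines then run one stage with $\Delta=\epsilon/2$ and $I=N$, where $N$ is now the smallest power of two that is at least $\max\{1,12\sqrt KL/\mu\}$. Lemma 2 applies with $A=K$ and $\delta=0$. This stage uses two rounds and

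$$O\big(\Lambda(Q^2/K+N^2)\big)=\widetilde O\big(1/(K\mu\epsilon)+K/\mu^2\big)$$

iterations. The total failure probability is at most $(S+1)\zeta\le\epsilon/3$, so the expected error is at most $\epsilon$.

**(ii)** Use the parameters of Theorem 1 with $R\ge\max\{2S,4\Lambda S^2N^2/n\}$. If $I=1$, there are no private batches. Otherwise, by the count in Appendix E, they contain at most

$$S(N+\Lambda NI/2)\le S\Lambda NI\le4\Lambda S^2N^2/R\le n$$

examples in total. We change only how examples are sampled.

For a shared batch, draw $\lceil n_t\rceil$ storage positions independently and uniformly from all $Kn$ positions, and let their owners evaluate them. Given the shuffle, these examples are i.i.d. from $P$. They are thus independent of the shuffle.

For private batches, machine 1 draws independent uniform indices from $\{1,\dots,Kn\}$. Over the whole run, it assigns to the $i$-th distinct index the $i$-th example of its randomly ordered shard. At most $n$ indices are drawn, and the shard is a uniform sample without replacement. So these examples are also i.i.d. from $P$, and they are independent of the shared ones.

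The error analysis of Lemma 2 and Theorem 1 now applies with $\delta=0$, and gives expected error at most $3\epsilon/4$.

It remains to fix the schedule. A machine's load $W$ in a shared batch is binomial with mean $\lceil n_t\rceil/K$. Since $\mathbb Ee^W\le e^{2\mathbb EW}$, we have $\Pr(W>2\mathbb EW+x)\le e^{-x}$. Allot time for $2\mathbb EW+\ln(6KSN/\epsilon)$ examples and discard any excess. An excess occurs somewhere with probability at most $\epsilon/6$, which adds at most $\epsilon/4$ to the expected error. The iteration count remains $\widetilde O(T_*)$. ∎

### D. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The functions $h$, $\nabla h$ and $h\nabla h$ are bounded by $1$, $G_h$ and $G_h$. Their Lipschitz constants are at most $G_h$, $L_h$ and $G_h^2+L_h$. Exactly one of $c_\pm$ is nonzero, which gives the bounds $\sigma$ and $\ell$.

Differentiating (3) shows that $\nabla\Phi(w)=\mathcal G(U(w))$. Let $e_+,e_-,e_0$ be the last three components of $u-U(w)$. Then

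$$
\mathcal G(u)-\nabla\Phi=2q\big(e_0-(1+[b])e_++(1-[a])e_--([b]-m_-)\nabla m_+-([a]-m_+)\nabla m_-\big).
$$

Projection does not increase the distance to $m_\pm\in[0,1]$. By Cauchy-Schwarz and $2q\le1/2$, the norm is at most $\frac12\sqrt{6+2G_h^2}\,\|u-U(w)\|\le M\|u-U(w)\|$. Taking $u=U(w')$ proves smoothness. ∎

**Proposition 1.** By (2), at $v=(w,m_+(w),m_-(w))$ we have $\phi(v)=\Phi(w)$ and $\nabla\phi(v)=(\nabla\Phi(w),0,0)$. So $\Phi$ is $\mu$-PL everywhere. By smoothness, the ascent step $w'=w+\nabla\Phi(w)/L$ satisfies

$$\Phi(w')-\phi_*\ge\Phi(w)-\phi_*+\frac{\|\nabla\Phi(w)\|^2}{2L}\ge\Big(1+\frac\mu L\Big)(\Phi(w)-\phi_*).$$

Repeating the step contradicts boundedness unless $\Phi(w)=\phi_*$. (Masiha et al. (2026) use a similar ascent argument for other Łojasiewicz exponents.) ∎

### E. Proof of Lemma 2

**Estimation error.** We use Theorem 3.5 of Pinelis (1994): if $d_i$ are martingale differences in a Hilbert space and $\|d_i\|\le b_i$ for constants $b_i$, then

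$$\Pr\Big(\Big\|\sum_id_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ib_i^2}\Big).$$

Fix $t<N$. Repeatedly applying $j\mapsto j-\lambda(j)$ gives a deterministic path from $t$ to $0$ with at most $\log_2(2N)$ nodes. The estimate $u_t$ is the sum of the batch averages at these nodes.

The path passes through $\bar t=I\lfloor t/I\rfloor$. Its nodes up to $\bar t$ use shared batches, and its later nodes use private ones. The conditional means of the batch averages therefore telescope to

$$U(w_{\bar t})+U_1(w_t)-U_1(w_{\bar t}).$$

Each step has length at most $\eta$, so this differs from $U(w_t)$ by at most $\delta(I-1)\eta\le\ell\eta/2$.

By Lemma 1 and $\ell\eta Q=2\sigma$, each summand at node $j$ has norm at most $\ell\eta\min\{\lambda(j),Q\}$. Centering at most doubles this bound, and the batch has at least $n_j$ examples. So the centered summands, divided by the batch size, contribute at most $4\ell^2\eta^2/\Lambda$ per node to $\sum b_i^2$.

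By the choice of $\Lambda$, their sum along the path has norm above $\ell\eta/2$ with probability at most $\zeta/N$. A union bound and Lemma 1 show that, with probability at least $1-\zeta$,

$$
\|u_t-U(w_t)\|\le\ell\eta\quad\text{and}\quad\|g_t-\nabla\Phi(w_t)\|\le L\eta\qquad\text{for all }t<N.\tag{8}
$$

This argument does not use the PL condition.

**Descent.** Assume (8), and let $E_t=\Phi(w_t)-\phi_*$. If step $t$ moves, then $\|g_t\|>4L\eta$, and smoothness gives

$$
E_t-E_{t+1}\ge\eta\big(\|g_t\|-\tfrac32L\eta\big)\ge\tfrac\eta2\big(\|g_t\|+L\eta\big)\ge\tfrac\eta2\|\nabla\Phi(w_t)\|.
$$

So $E_t$ never increases, and every iterate lies in the set where Assumption 1(ii) holds. At a moving step, $E_t>0$ and

$$\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{E_t-E_{t+1}}{2\sqrt{E_t}}\ge\eta\sqrt{\mu/8}.$$

Since $N\eta\sqrt{\mu/8}\ge\frac3{\sqrt8}\sqrt{A\Delta}>\sqrt{E_0}$, some step $t<N$ does not move. At that step $\|\nabla\Phi(w_t)\|\le5L\eta$, and so

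$$E_{N-1}\le E_t\le\frac{25L^2\eta^2}{2\mu}=\frac{25}{32}\Delta.$$

By (2) and (8), the errors in $a$ and $b$ add at most $q\ell^2\eta^2\le\mu\Delta/64$. The total is at most $\Delta$.

**Cost.** There are $N/I$ shared batches, hence $2N/I$ rounds. For $2^i<N$, exactly $N/2^{i+1}$ indices $1\le t<N$ have $\lambda(t)=2^i$. Therefore

$$
\sum_{t=1}^{N-1}n_t\le\frac{\Lambda N}2\sum_{i\ge0}\min\{2^i,Q^22^{-i}\}\le2\Lambda NQ.
$$

Keeping only the terms with $2^i<I$ bounds the sum over private batches by $\frac12\Lambda N\min\{I,4Q\}$. Also $n_0=\Lambda Q^2$. Rounding adds at most one example per machine per step, and each example needs at most two calls. This gives (4). ∎

### F. Proof of Lemma 3

The square root $r=\sqrt{1/8+H}$ lies in $[1/4,1/2]$, so $h\in[0,1]$. Moreover,

$$\|\nabla h\|=\frac{\|\nabla H\|}{2r}\le2c_1\le G_h,\qquad \|\nabla^2h\|\le\frac{\|\nabla^2H\|}{2r}+\frac{\|\nabla H\|^2}{4r^3}\le2c_1+16c_1^2\le L_h.$$

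Averaging over $\varsigma$ gives $\mathbb E_\varsigma h=1/2$ and $\mathbb E_\varsigma h^2=3/8+H$. Differentiating gives $\mathbb E_\varsigma\nabla h=0$ and $\mathbb E_\varsigma[h\nabla h]=\nabla H/2$. Substitute these into (3) and the definition of $U_k$. ∎

### G. Proof of Lemma 4

All constants in this proof are absolute. The value, gradient norm and Hessian norm of $\psi(\cdot;\theta)$ are at most $\|\theta\|_\infty$.

Where $V_j\ge0.1$, we have $\|w_j\|\le1$, so $\|\nabla V_j\|\le3$ and $\|\nabla^2V_j\|\le3$. Elsewhere $\gamma_j$ vanishes. Thus $\|\nabla^2\gamma_j\|=O(1)$ everywhere. A nonnegative $C$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Cg$, so

$$
\|\nabla\gamma_j\|^2=O(\gamma_j).\tag{9}
$$

Next, suppose each function $F_j$ depends only on $(w_{j-1},w_j)$. Separating odd and even $j$ shows that, for any scalars $s_j$,

$$
\Big\|\sum_js_j\nabla F_j\Big\|^2\le2\sum_js_j^2\|\nabla F_j\|^2,\qquad \Big\|\sum_js_j\nabla^2F_j\Big\|\le2\max_j|s_j|\,\|\nabla^2F_j\|.\tag{10}
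$$

**(i)** Each link has value, gradient and Hessian $O(1)$. By (10), any sum of links with weights in $[0,3]$ obeys the stated bounds. The term $D\chi(\|w\|^2/D)$ is $O(D)$. Its gradient is $2\chi'w$ and its Hessian is $2\chi'\mathrm{Id}+4\chi''ww^\top/D$. Both vanish for $\|w\|^2\ge5D$, so they are $O(\sqrt D)$ and $O(1)$.

**(ii)** Let $F_j=\gamma_{j-1}\psi(w_j;\xi_j-\beta\theta_j)$. By (9),

$$|F_j|\le2\gamma_{j-1},\qquad\|\nabla F_j\|^2=O(\gamma_{j-1}),\qquad\|\nabla^2F_j\|=O(1).$$

Fix $w$, and let $\mathcal A=\{j:\sum_{i\ge j}\gamma_i(w)<0.2\}$. For $j\notin\mathcal A$, the function $\omega_j$ and its first two derivatives vanish at $w$. The set $\mathcal A$ is a final segment of $\{1,\dots,D\}$, so $\sum_{j\in\mathcal A}\gamma_{j-1}\le1.2$.

The gates depend on disjoint sets of variables. For $j\in\mathcal A$, the sum $\sum_{i\ge j}\gamma_i$ therefore has gradient $O(1)$ by (9), and a block-diagonal Hessian of norm $O(1)$. Hence $\nabla\omega_j$ and $\nabla^2\omega_j$ are $O(1)$.

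It follows that $\sum F_j\omega_j$, $\sum F_j\nabla\omega_j$ and $\sum F_j\nabla^2\omega_j$ are $O(1)$. By (10), so are $\sum\omega_j\nabla F_j$, $\sum\omega_j\nabla^2F_j$, and $\sum\langle\nabla\omega_j,e\rangle\nabla F_j$ for every unit vector $e$. Up to transposition, these cover all the terms in $X$, $\nabla X$ and $\nabla^2X$.

**(iii)** At $w=0$ only $\gamma_0$ is nonzero, so $Z(0)=-1$.

Let $\nu=\max_r(\sin r-r^2)$. Taking $r=0.45$ and using $\sin r\le|r|$ gives $0.23\le\nu\le0.25$. The maximizer $r_*$ satisfies $2r_*=\cos r_*$, so $|r_*|\le1/2$. Each $V_j$ is $1$-strongly concave in $w_j$, with maximum $\nu$ at $r_*\theta_j/\sqrt{d_0}$. Consequently,

$$\|\nabla V_j\|^2\ge2(\nu-V_j).\tag{11}$$

Suppose $Z(w)\le0$. Since $B_j\le2$, we have $\|w\|^2\le2D$. So near $w$,

$$
Z=\sum_j\big(\|w_j\|^2-B_j\big),\qquad \|w_j\|^2-B_j\ge-1-V_j\ge-(1+\nu).\tag{12}
$$

Equality holds when every $w_j=r_*\theta_j/\sqrt{d_0}$. Hence $\min Z=-(1+\nu)D$.

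If all $V_j\ge0.2$, then all gates equal $1$ and have zero gradient. Now (11) gives $\|\nabla Z\|^2\ge2(Z-\min Z)$.

Otherwise, let $j$ be the first index with $V_j<0.2$. Then $\gamma_{j-1}=1$, and

$$\nabla_{w_j}Z=-\big[1+\Gamma'(V_j)\,(1+\psi(w_{j+1};\theta_{j+1}))\big]\nabla V_j,$$

where the second summand is absent if $j=D$. The bracket is at least $1$, so (11) gives $\frac12\|\nabla Z\|^2\ge0.03$. Since $Z-\min Z\le1.25D$, the claim follows.

**(iv)** If $Z(w)>0$, the gap exceeds $D$. Otherwise (12) applies. The $J$ terms with $j>J$ have $B_j=0$, so each exceeds its lower bound by at least $1$. ∎

### H. Proof of Lemma 5

**One gate.** Let $\theta$ be uniform on $\{\pm1\}^{d_0}$. Suppose $u$ is computed from randomness independent of $\theta$ and from $n_\beta$ sign vectors whose entries, given $\theta$, are independent with mean vector $\beta\theta$. We claim that

$$
\Pr\big(\psi(u;\theta)-\|u\|^2>0.1\big)\le e^{-d_0/20}.\tag{13}
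$$

Consider the reference law under which the sign vectors are uniform and independent of $\theta$. Under this law $u$ is independent of $\theta$. Given $u\neq0$, the variable $\psi(u;\theta)$ is a Rademacher sum whose squared coefficients add up to at most $\|u\|^2/d_0$. Also $0.1+\|u\|^2\ge\sqrt{0.4}\,\|u\|$. Hoeffding's inequality bounds the probability of the event by $e^{-d_0/5}$. For $u=0$ the event is impossible.

The likelihood ratio of the true law has second moment $(1+\beta^2)^{n_\beta d_0}\le e^{d_0/10}$ under the reference law. Cauchy-Schwarz now gives (13).

**Truncation.** The *level-$j$ truncation* of $Y$ or $Y_k$ replaces every $\gamma_i$ with $i\ge j$ by the zero function. By (9), a gate has zero gradient wherever it vanishes. So at any point where $\gamma_i=0$ for all $i\ge j$, the truncation has the same value and gradient as the original function.

We assign a level to each call, assign level $J$ to the output, and run the algorithm with truncated answers. (Extend the algorithm arbitrarily to answers that cannot otherwise occur.) We will show that in this run, every point $w$ of level $j$ satisfies

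$$
\Pr(\gamma_i(w)>0)\le e^{-d_0/20}\qquad\text{for each }i\ge j.\tag{14}
$$

Given (14), none of these events occurs with probability at least $1-(KT+1)De^{-d_0/20}\ge1/2$. In that case the true and truncated runs coincide, by induction on the iterations, and the lemma follows.

**Case (i).** Give level $j$ to the calls of block $j$. In the level-$j$ truncation, the terms with index above $j$ vanish and $\omega_j=1$. The terms with index $j$ combine to

$$
-\beta\gamma_{j-1}\big(1+\psi(w_j;\theta_j)\big)-\gamma_{j-1}\psi(w_j;\xi_j-\beta\theta_j)=-\gamma_{j-1}\big(\beta+\psi(w_j;\xi_j)\big).
$$

So a level-$j$ answer depends only on the query point, on $\theta_1,\dots,\theta_{j-1}$, and on the components $\xi_1,\dots,\xi_j$ of the named example. A level-$j$ query point is therefore independent of $\theta_i$ for $i>j$. All calls have level at most $J-1$, so the output is independent of $\theta_i$ for $i\ge J$. In these cases (13) gives (14).

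It remains to treat $i=j$ for a call in block $j$. Draw each machine's list of examples in advance. Condition on the algorithm's randomness, on $\theta_1,\dots,\theta_{j-1}$, and on the first $j-1$ components of all examples. These variables are independent of $\theta_j$, and they determine all earlier blocks.

Influence is transitive and fixed by the schedule. So the query point can be computed by simulating only the calls of block $j$ that influence it. There are at most $n_\beta$ of them, and each reads the $j$-th component of one example. Given $\theta_j$, these components are i.i.d. Listing them in the order in which they are first read gives an i.i.d. sequence, even if examples are chosen adaptively or reused. Hence (13) applies.

**Case (ii).** The rounds cut the run into phases $r=1,\dots,R+1$. A call of machine $k$ in phase $r$ gets the level $j\in\{r,r+1\}$ with $j\not\equiv k$. Machine $k$ does not hold link $j$, and truncation removes all later links. So its answer depends only on the query point and $\theta_1,\dots,\theta_{j-1}$.

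A call is influenced only by calls of the same or lower level, and all levels are at most $R+2\le J$. Every point of level $j$, including the output, is therefore independent of $\theta_i$ for $i\ge j$. Again (13) gives (14). ∎
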